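\documentclass[12pt,a4paper]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\F{\mathcal F}
\def\one{\mathbf j}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prob}{prob}

\title{Classifying exact confidence nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A confidence net divides the parameter space into data-dependent cells whose coverage probabilities are known. For independent symmetric errors we determine all exact nets formed by the chambers of linear estimating equations, for any number of parameters. With one parameter, every such net is assembled, on disjoint parts of the sample, from the reflection group nets of types $B$ and $D$ and from Hartigan's nets of typical values, the latter possibly with the middle point deleted. With several parameters, the nets are the superpositions of these along a unimodular system of directions. The generating function of the coverage probabilities is then a product of binomials. The proof derives from exactness a closure rule like that of a root system, and uses Tutte's characterization of regular matroids. The same method classifies the symmetric nets for the two-sample problem.
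\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Three classical constructions cut the real line into intervals, each of which covers the centre of a symmetric distribution with a known probability. One may cut at the observations (Wilks~\cite{Wilks}), at the means of pairs of observations (Walsh~\cite{Walsh}), or at the means of a family of subsamples which forms a group under symmetric difference (Hartigan~\cite{H69,H70}; see also Atkins and Sherman~\cite{AS}). These invert the sign test, the signed rank test and the randomization test respectively. None of them needs the errors to be identically distributed.

Francis, Stehl\'ik and Wynn~\cite{FSW} call such a system an \emph{exact confidence net}. They showed that the second construction comes from the root systems $B_n$ and $D_n$, obtained nets from other finite reflection groups, and computed the coverage probabilities by Chevalley factorization. They proposed, as a long term aim, nets of chambers for more than one parameter. Hartigan's nets do not come from root systems, although their generating functions factorize too. This leaves two questions. Which systems of estimators give exact nets? And what nets are there in higher dimensions?

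We answer both for linear estimators and independent symmetric errors. For one parameter, Theorem~\ref{thm:one} says that the classical constructions are essentially the only ones. If the ordered values of \emph{any} finite set of linear unbiased estimators form an exact net, then the estimators are subsample means for a single system of weights. Moreover, the sample splits into disjoint parts, each carrying a net of Walsh's or of Hartigan's kind. It follows that the coverage probabilities always have a generating function
$$G(q)=\prod_e \frac{1+q^{e}}{2},$$
where the exponents $e$ can be read from the parts.

For several parameters, Theorem~\ref{thm:many} says that a system of walls carries an exact net precisely when walls in different directions use different observations, the walls in each direction form a one-parameter net, and the directions are unimodular. As an example, take one observation on each of $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$. The three lines cut the plane into seven cells, with generating function $\frac18(1+q_1)(1+q_2)(1+q_1q_2)$. The triangle has probability $\frac14$, as in the navigator's ``cocked hat''~\cite{BST}. The theorem extends this to every network of paired comparisons, and shows that no net in the plane has walls in four directions.

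The proofs start from the fact, going back to Lehmann and Stein~\cite{LS}, that a distribution-free event meets almost every orbit of the sign changes in the same number of points. We compare the orbits on the two sides of a wall. Kabluchko and Tarasov~\cite{KT} use such wall crossing to show that given statistics are distribution-free; here it is used in the opposite direction. A converse of a different kind is due to Chen and Wang~\cite{CW}, who show that an arrangement whose cones have equal solid angles is a reflection arrangement. We assume nothing about the probabilities of individual cones, which in Hartigan's nets depend on the error distribution. We know of no earlier classification of nets.

Sections~\ref{sec:nets} and~\ref{sec:families} give the definitions and the basic examples. The main results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:walls}--\ref{sec:proofmany}. The last sections treat identically distributed errors, nonlinear estimators, some designs with several parameters, and the two-sample problem.

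\section{Confidence nets}\label{sec:nets}

We consider the model
$$Y=X\theta+Z,\qquad \theta\in\R^k,$$
where $X$ is a known $n\times k$ matrix. Unless stated otherwise, $Z_1,\dots,Z_n$ are independent and have densities symmetric about zero. The densities are unknown and may differ. A function of $Z$ is \emph{distribution-free} if its law is the same for all such errors. For a finite set $A\subset\R^n$ write
$$N_A(z)=|\{a\in A: a^Tz<0\}|.$$

First let $k=1$, so that $X$ is a vector $x$. In the location problem $x=\one=(1,\dots,1)^T$. Let $A$ be a finite nonempty set of vectors with $a^Tx=1$. The estimates $a^TY$ cut the line into intervals $U_0,\dots,U_{|A|}$, numbered from the left, and almost surely $\theta$ lies in the interval numbered $N_A(Z)$.

\begin{defn}\label{def:one}
The set $A$ is \emph{exact} if $N_A(Z)$ is distribution-free. Its generating function is $G_A(q)=\sum_j\prob\{\theta\in U_j\}\,q^j$.
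\end{defn}

For general $k$ we cut the parameter space along finitely many \emph{walls} $a^T(y-X\theta)=0$, and collect the parallel walls together. Thus we have nonzero, pairwise non-parallel \emph{directions} $v_1,\dots,v_s\in\R^k$, and finite nonempty sets $A_1,\dots,A_s$ with $X^Ta=v_l$ for $a\in A_l$. The walls are
$$\{\theta: v_l^T\theta=a^Ty\},\qquad a\in A_l.$$
We may assume that the directions span $\R^k$, by reducing the parameter. The open regions between the walls are the \emph{chambers}. A chamber is specified by its \emph{position} $N(y-X\theta)$, where $\theta$ is any of its points and $N=(N_{A_1},\dots,N_{A_s})$. Let $\Pi(y)$ be the set of positions of the chambers.

When $k>1$ the set $\Pi(y)$ may vary with $y$, so we must say which chambers count as the same cell for different data. As in~\cite[Section~2]{FSW}, this is done by a labelling.

\begin{defn}\label{def:many}
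A \emph{net} on $(A_1,\dots,A_s)$ is a map $u$ from $\prod_l\{0,\dots,|A_l|\}$ to a finite set of labels, such that for almost every $y$ each label is taken exactly once on $\Pi(y)$. The net is \emph{exact} if $u(N(Z))$, the label of the chamber covering $\theta$, is distribution-free.
\end{defn}

For $k=1$ this agrees with Definition~\ref{def:one}.

\section{Groups and subsamples}\label{sec:families}

For $c\in\R^n$ and $S\subset\{1,\dots,n\}$, let $c_S$ agree with $c$ on $S$ and vanish elsewhere. Let $\F$ be a family of nonempty subsamples. Suppose that $c_i\ne0$ for $i\in\bigcup\F$ and that $c_S^Tx>0$ for $S\in\F$. We put
$$A(\F,c)=\{c_S/c_S^Tx: S\in\F\}.$$
When $c=x=\one$ the estimators are the ordinary subsample means. We write $S+T$ for the symmetric difference, and $g_S$ for the change of sign of the coordinates in $S$.

Each family below gives an exact set for every such $c$, with generating function $\prod_e(1+q^e)/2$. We call the numbers $e$ its \emph{exponents}. The arguments are classical.

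\subsection{Walsh families: types $B$ and $D$}

Let $B_0,\dots,B_r$, $r\ge1$, be disjoint sets of which at most one is empty. The \emph{Walsh family} of rank $r$ consists of the sets $B_i\cup B_j$, $i<j$. With single observations as blocks this gives the net of type $D_{r+1}$ in~\cite{FSW}, or that of type $B_r$ if one block is empty.

The block sums $W_i=c_{B_i}^TZ$ are independent and symmetric, and $W_i+W_j$ has the sign of the term with the larger absolute value. Given the absolute values, therefore, $N_A(Z)=\sum_{e=1}^r e\xi_e$ with independent fair Bernoulli variables $\xi_e$. The exponents are $1,2,\dots,r$.

\subsection{Hartigan families}

Let $H$ be a group of $2^r$ subsamples under $+$, with $r\ge1$, and let $E$ be their union. The \emph{Hartigan family} of rank $r$ is $H\setminus\{\emptyset\}$. For $S\in H$ we have $c_E^Tz-c_E^Tg_Sz=2c_S^Tz$. So $N_A(Z)$ counts how many of the $2^r$ numbers $c_E^Tg_SZ$ exceed $c_E^TZ$. By invariance this count is uniform, and the exponents are $1,2,4,\dots,2^{r-1}$.

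Suppose that $E\in H$. Then these $2^r$ numbers come in opposite pairs, so $c_E^TZ<0$ exactly when $N_A(Z)\ge2^{r-1}$. The estimate from $E$ is thus always the middle one, and deleting it merges the two central intervals. For $r\ge3$ we call $H\setminus\{\emptyset,E\}$ a \emph{punctured Hartigan family}. Its exponents are $1,2,4,\dots,2^{r-2}$ and $2^{r-1}-1$.

\subsection{Sums}

A \emph{sum} of families is a union of families which use disjoint sets of observations. The counts are then independent, so a sum of the families above is exact and their exponents are pooled. The net of order statistics is a sum of $n$ families of rank one.

\section{The main results}\label{sec:main}

\begin{thm}\label{thm:one}
Let $k=1$. A set $A$ is exact if and only if $A=A(\F,c)$ for some $c$, where $\F$ is a sum of Walsh, Hartigan and punctured Hartigan families. In that case
$$G_A(q)=\prod_e\frac{1+q^e}{2},$$
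where $e$ runs over the exponents of the summands.
\end{thm}

Note that the coefficients of the estimators are arbitrary real numbers in the hypothesis. That they are subsample means is part of the conclusion.

We call the directions $v_1,\dots,v_s$ \emph{unimodular} if, after multiplying each by a positive number and changing the basis of $\R^k$, they are the columns of a matrix whose square minors are all $0$ or $\pm1$. When they are in this form we write $q^v=q_1^{v(1)}\cdots q_k^{v(k)}$.

\begin{thm}\label{thm:many}
There is an exact net on $(A_1,\dots,A_s)$ if and only if
\begin{enumerate}
\item[(i)] no observation is used by two of the sets $A_l$;
\item[(ii)] each $A_l$ is one of the exact sets of Theorem~\ref{thm:one}; and
\item[(iii)] the directions are unimodular.
\end{enumerate}
In that case $u(\nu)=\sum_l\nu_lv_l$ is an exact net. Its labels are the integer points of the zonotope $\sum_l[0,|A_l|v_l]$, and its coverage probabilities have generating function
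$$G(q_1,\dots,q_k)=\prod_{l=1}^s G_{A_l}(q^{v_l}).$$
\end{thm}

In (ii) we take $x=Xt$ for any $t$ with $v_l^Tt=1$. Before the proofs, we record what Theorem~\ref{thm:one} says about typical values.

\begin{cor}
The intervals of an exact set $A$ are equally probable if and only if $A=A(\F,c)$ for a single Hartigan family $\F$.
\end{cor}

\begin{proof}
Let $p_j$ be the probability of $U_j$. Each summand has the exponent $1$ once, so $p_1/p_0$ is the number of summands. A Walsh family of rank at least three has $p_3=2p_0$, and a punctured family has a central interval of probability $2p_0$. Walsh families of ranks one and two are Hartigan families.
\end{proof}

Equal probabilities for ordinary subsample means are the subject of~\cite{H69} and~\cite{AS}, and we claim no priority for that special case.

\section{Orbits and walls}\label{sec:walls}

Let $\Gamma$ be the group of all $2^n$ sign changes. The first lemma is standard; see~\cite{LS} and~\cite[Section~4.3]{LR}.

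\begin{lem}\label{lem:orbit}
A measurable function $\phi(Z)$ with finitely many values is distribution-free if and only if the multiset $\{\phi(gz):g\in\Gamma\}$ is the same for almost every $z$.
\end{lem}

\begin{proof}
Given the $|Z_i|$, the vector $Z$ is uniform on its orbit, so the condition is sufficient. It is necessary because $(Z_1^2,\dots,Z_n^2)$ is complete for the family of independent centred normal errors with arbitrary variances.
\end{proof}

In particular, nothing changes in our theorems if exactness is required only for normal errors with unknown, unequal variances. We write $e_i$ for the unit vectors.

\begin{lem}\label{lem:orthant}
Let $B$ be a finite set of vectors. Suppose that the cone $\{z:b^Tz>0\text{ for all }b\in B\}$ is nonempty and that its indicator is distribution-free. Then no two members of $B$ have opposite signs in any coordinate.
\end{lem}

\begin{proof}
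By Lemma~\ref{lem:orbit} almost every orbit meets the cone. If $b_i>0>b_i'$ and $z$ is near $e_i$, then $b^Tgz$ and $b'^Tgz$ have opposite signs for every $g\in\Gamma$. So the orbit of $z$ misses the cone, a contradiction.
\end{proof}

For a finite list $B$ of nonzero vectors put
$$F_B(z)=\sum_{b\in B}\sgn(b^Tz),\qquad \sgn 0=0.$$
Off the hyperplanes $b^\perp$ we have $F_B=|B|-2N_B$.

\begin{lem}\label{lem:wall}
Let $a$ be a nonzero vector.
\begin{enumerate}
\item Let $B_1,\dots,B_M$ be lists such that $\sum_iF_{B_i}$ and $\sum_iF_{B_i}^2$ are constant almost everywhere. Let $\delta_i$ be the number of positive multiples of $a$ in $B_i$, less the number of negative multiples. Then $\sum_i\delta_i=0$, and
$$\sum_i\delta_iF_{B_i}(z)=0\quad\text{for every }z\in a^\perp.$$
\item Suppose that $F_B$ vanishes on $a^\perp$, and that $b\in B$ is not parallel to $a$. Then $B$ contains a positive multiple of $\lambda a-b$ for some real $\lambda$.
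\end{enumerate}
\end{lem}

\begin{proof}
Call $w\in a^\perp$ ordinary if $b^Tw\ne0$ for each $b$ in the lists which is not parallel to $a$. For ordinary $w$ and small $\varepsilon>0$, the points $w\pm\varepsilon a$ lie on none of the hyperplanes, and
$$F_{B_i}(w\pm\varepsilon a)=F_{B_i}(w)\pm\delta_i.$$
The two sums are locally constant at these points, so each takes the same value at both. Subtracting gives (1) at $w$. Now let $z\in a^\perp$ be arbitrary. For small $\varepsilon$ the points $z\pm\varepsilon w$ are ordinary, and $F_{B_i}(z)$ is the mean of the two values $F_{B_i}(z\pm\varepsilon w)$. This gives (1) at $z$.

For (2), move within $a^\perp$ across a general point of $a^\perp\cap b^\perp$. The term $\sgn(b^Tz)$ jumps, so some other term must jump the opposite way. On $a^\perp$ its linear form is a negative multiple of that of $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:proofone}

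Sufficiency and the formula for $G_A$ were shown in Section~\ref{sec:families}. For necessity we first derive a closure rule, and then classify the families which obey it.

\begin{prop}\label{prop:closure}
If $A$ is exact, then $A=A(\F,c)$ for some $c$ and some family $\F$ satisfying
\begin{equation}\label{eq:closure}
S,T\in\F,\quad S\ne T,\quad S\cap T\ne\emptyset\quad\Longrightarrow\quad S+T\in\F.
\end{equation}
Moreover, lying in a common member of $\F$ is an equivalence relation on $\bigcup\F$.
\end{prop}

\begin{proof}
The cone on which every $a^Tz$ is positive contains $x$, so Lemma~\ref{lem:orthant} applies to $A$. After changing the signs of some observations, we may assume that all the vectors in $A$ have nonnegative coordinates. No two of them are parallel, since $a^Tx=1$.

Let $a\in A$ have support $S$, and let $\Gamma_S$ consist of the sign changes which fix the coordinates in $S$. By Lemma~\ref{lem:orbit}, we may apply Lemma~\ref{lem:wall}(1) to the lists $gA$, $g\in\Gamma$. By nonnegativity, a vector $gb$ with $b\in A$ is parallel to $a$ only if $b=a$ and $g\in\pm\Gamma_S$. So $\delta_g$ is $1$ on $\Gamma_S$, is $-1$ on $-\Gamma_S$, and is zero elsewhere. Since $F_A$ is odd, we obtain
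\begin{equation}\label{eq:median}
\sum_{g\in\Gamma_S}F_A(gz)=0\qquad\text{whenever }a^Tz=0.
\end{equation}

\emph{Ratios.} Take distinct $i,j\in S$ and $z=e_i/a_i-e_j/a_j$. This point is fixed by $\Gamma_S$. So~\eqref{eq:median} says that the nonincreasing function
$$f(\rho)=\sum_{b\in A}\sgn(b_i-\rho b_j)$$
vanishes at $\rho=a_i/a_j$. The term $b=a$ makes $f$ positive for all smaller $\rho$ and negative for all larger $\rho$. Hence the ratio $\rho_{ij}=a_i/a_j$ is the same for every $a\in A$ whose support contains $i$ and $j$. In other words, any two members of $A$ are proportional on the intersection of their supports. In particular their supports are distinct. Let $\F$ be the family of supports.

\emph{Closure.} Let $a,b\in A$ have distinct supports $S,T$ which meet. We may suppose that $S\not\subset T$. Rescale $b$ so that it equals $a$ on $S\cap T$. By~\eqref{eq:median} and Lemma~\ref{lem:wall}(2), there are $b'\in A$ and $g\in\Gamma_S$ such that $gb'$ is a positive multiple of $\lambda a-b$. Up to that multiple,
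$$b'=(\lambda-1)a\ \text{ on }S\cap T,\qquad b'=\lambda a\ \text{ on }S\setminus T.$$
Nonnegativity gives $\lambda\ge1$. If $\lambda>1$, then $b'$ is positive on $S$ without being proportional to $a$ there, which is impossible. So $\lambda=1$, and $b'$ is a multiple of the vector $|a-b|$ of absolute values. Its support is $S+T$, which proves~\eqref{eq:closure}.

\emph{Weights.} Suppose that $i,j\in S$ and $j,l\in T$, with $S,T\in\F$. We claim that $i$ and $l$ lie in a common member, and that $\rho_{il}=\rho_{ij}\rho_{jl}$. This is clear if $S$ or $T$ contains all three indices. Otherwise $i,l\in S+T$. With the scaling above we have $a_j=b_j$, so the vector $|a-b|$ gives $\rho_{il}=a_i/b_l=\rho_{ij}\rho_{jl}$.

We therefore have an equivalence relation, and on each class $\rho_{ij}=c_i/c_j$ for some positive numbers $c_i$. Each $a\in A$ is then a positive multiple of $c_S$, where $S$ is its support. Undoing the initial changes of sign gives $A=A(\F,c)$.
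\end{proof}

The equivalence classes express $\F$ as a sum. The next proposition deals with each summand, and so completes the proof of Theorem~\ref{thm:one}.

\begin{prop}\label{prop:families}
Let $\F$ be a nonempty family of nonempty sets, with union $E$, which satisfies~\eqref{eq:closure}. Suppose that any two points of $E$ lie in a common member. Then $\F$ is a Walsh, Hartigan or punctured Hartigan family.
\end{prop}

\begin{proof}
Suppose first that $S+T\in\F\cup\{\emptyset,E\}$ for all $S,T\in\F$. If $\F\cup\{\emptyset\}$ is a group we are done. If not, then $E\notin\F$ and $E=S+T$ for some $S,T\in\F$. For any other $R\in\F$ we have $T+R\in\F$, and so
$$E+R=S+(T+R)\in\F\cup\{\emptyset,E\}.$$
Thus $\F\cup\{\emptyset,E\}$ is a group. Its order is at least eight, because some member of $\F$ meets both $S$ and $T$. So $\F$ is a punctured Hartigan family.

Otherwise there are $S,T\in\F$ such that $D=S+T$ is not in $\F\cup\{\emptyset,E\}$. By~\eqref{eq:closure} the sets $S$ and $T$ are disjoint. We show that $\F$ is a Walsh family, using three observations.

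\smallskip
(a) \emph{A member $R$ which meets both $S$ and $T$ lies in $D$.}

The set $R+S$ is a member. It meets $T$, and it differs from $T$ because $R\ne D$. So $R+D$ is a member. If $R$ had a point outside $D$, it would meet $R+D$, and~\eqref{eq:closure} would give $D\in\F$.

\smallskip
(b) \emph{If $p\in E\setminus D$ and $i\in D$, exactly one member contains $p$ and $i$.}

Say $i\in S$. Fix $j\in T$, a member $Q$ containing $p,j$, and a member $R$ containing $i,j$. Let $P$ be any member containing $p,i$. By (a), $P$ misses $T$, $Q$ misses $S$, and $R\subset D$. The member $P+Q$ contains $i,j$, so it lies in $D$. The member $P+R$ contains $p,j$, so it misses $S$. Thus $P$ agrees with $Q$ outside $D$, agrees with $R$ on $S$, and misses $T$. This determines $P$.

\smallskip
(c) \emph{Let $i\in D$ and $j\in E$. Of the members containing $i$, either all or exactly one contain $j$.}

For $j\notin D$ this is (b). Let $j\in D$. Fix $p\in E\setminus D$, and let $P$ be the member containing $p,i$. Any other member $R$ containing $i$ omits $p$, so $P+R$ is a member which contains $p$ and differs from $P$. If $j\in P$, then (b) shows that $j\notin P+R$, so $j\in R$. If $j\notin P$ and $j\in R$, then $P+R$ is the unique member containing $p,j$, and this determines $R$.

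\smallskip
Now fix $i\in D$ and let $P_1,\dots,P_r$ be the members containing $i$. Put $B_0=\bigcap_lP_l$ and $B_l=P_l\setminus B_0$. By (c) the sets $B_0,\dots,B_r$ are disjoint. At most one is empty, since $i\in B_0$ and the $P_l$ are distinct. The sets $P_l=B_0\cup B_l$ and $P_l+P_m=B_l\cup B_m$, $l\ne m$, are members. Conversely, a member $R$ which omits $i$ meets some $P_l$. Then $R+P_l$ is a member containing $i$, say $P_m$, and $R=B_l\cup B_m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{sec:proofmany}

Put $A=\bigcup_lA_l$ and $v_a=X^Ta$. A \emph{circuit} is a nonzero vector $\mu\in\R^A$ with $\sum_a\mu_av_a=0$ whose support is minimal. It involves either two walls of the same direction, or at most one wall of each direction. We write $\mu(y)=\sum_a\mu_aa^Ty$. A circuit \emph{conforms} to a sign vector $\sigma\in\{\pm1\}^A$ if $\mu_a\sigma_a\ge0$ for all $a$. We need three known facts.

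\begin{lem}\label{lem:facts}\
\begin{enumerate}
\item The inequalities $\sigma_a(v_a^T\theta-a^Ty)>0$, $a\in A$, have a solution $\theta$ if and only if $\mu(y)<0$ for every circuit $\mu$ conforming to $\sigma$.
\item If all square minors of the matrix with columns $v_a$ are $0$ or $\pm1$, and $b$ is an integer vector, then the polytope $\{\xi\in[0,1]^A:\sum_a\xi_av_a=b\}$ has integer vertices.
\item If the directions are not unimodular, there is a set $I\subset\{1,\dots,s\}$ with the following property. The space $L=\{\lambda\in\R^I:\sum_l\lambda_lv_l=0\}$ is a plane, each equation $\lambda_l=0$ defines a line in $L$, and at least four of these lines are distinct.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) is the theorem of the alternative for strict inequalities~\cite[Section~7.8]{Schrijver}, since the conforming circuits are the extreme rays of the cone of conforming relations. Part (2) is due to Hoffman and Kruskal~\cite[Section~19.1]{Schrijver}.

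For (3), the matroid of a set of real vectors is regular if it has no minor $U_{2,4}$, by theorems of Tutte~\cite{Tutte}. Every real representation of a regular matroid is unimodular in our sense. See~\cite[Chapter~6]{Oxley} for both statements. So there are an independent set $C$ and four further directions which form $U_{2,4}$ after contracting $C$. The relations among all these directions form a plane. Since $U_{2,4}$ is self-dual, the four further coordinates define four distinct lines in it. Discarding the coordinates which vanish on the whole plane gives $I$.
\end{proof}

Call $y$ \emph{generic} if $\mu(y)\ne0$ for every circuit. Under condition (i) we have $\sum_a\mu_aa\ne0$ for every circuit, so almost every $y$ is generic. By Lemma~\ref{lem:facts}(1), $\Pi(y)$ is locally constant on generic points. A net therefore takes each label once on $\Pi(y)$ for \emph{every} generic $y$.

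\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Sufficiency.} Assume (i)--(iii) and let $y$ be generic. We show that $u$ is a bijection from the chambers to the integer points of the zonotope. This is a form of a familiar property of unimodular zonotopes; compare~\cite{Stanley}.

Let $\theta,\theta'$ lie in chambers with positions $\nu\ne\nu'$. Then
$$(u(\nu)-u(\nu'))^T(\theta-\theta')=\sum_l(\nu_l-\nu_l')\,v_l^T(\theta-\theta')>0,$$
because $\nu_l$ is a nondecreasing function of $v_l^T\theta$. So different chambers have different labels.

Next let $b$ be an integer point of the zonotope. Minimize $\sum_a\xi_aa^Ty$ over the polytope of Lemma~\ref{lem:facts}(2). The minimum is attained at some $\xi\in\{0,1\}^A$. Put $\sigma_a=2\xi_a-1$. If the circuit $\mu$ conforms to $\sigma$, then $\xi-\varepsilon\mu$ is in the polytope for small $\varepsilon>0$. Hence $\mu(y)\le0$, and $\mu(y)<0$ since $y$ is generic. By Lemma~\ref{lem:facts}(1) there is a chamber with signs $\sigma$, and its label is $\sum_a\xi_av_a=b$.

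By (i) and (ii) the counts $N_{A_l}(Z)$ are independent and distribution-free. So the net is exact, with the stated generating function.

\smallskip
\emph{Necessity of} (i). Let $u$ be an exact net. Call a position $\nu$ \emph{permanent} if it lies in $\Pi(y)$ for almost every $y$. In that case the events $N(Z)=\nu$ and $u(N(Z))=u(\nu)$ coincide almost surely, so the former has a distribution-free indicator.

Take $t\in\R^k$ with $v_l^Tt\ne0$ for all $l$. Large multiples of $t$ lie beyond all the walls, in a position which does not depend on $y$ and is therefore permanent. Up to a null set, $N(z)$ equals this position on the cone
$$\{z:\ -\sgn(v_a^Tt)\,a^Tz>0\text{ for all }a\in A\},$$
which contains $-Xt$. Suppose that $a\in A_l$ and $b\in A_m$ both use the observation $i$. By Lemma~\ref{lem:orthant}, the product $(v_l^Tt)(v_m^Tt)$ has the sign of $a_ib_i$ for every such $t$. Hence $v_l$ and $v_m$ are parallel, and $l=m$.

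\smallskip
\emph{Necessity of} (ii). Fix $l$, and take $t$ with $v_l^Tt=0$ and $v_m^Tt\ne0$ for all $m\ne l$. Start in any of the $|A_l|+1$ regions cut out by the walls of direction $v_l$, and move far along $t$. This gives a permanent position for each $j=0,\dots,|A_l|$. Its $l$-th coordinate is $j$, and its other coordinates have fixed extreme values.

Let $\Omega$ be the event that the other counts take these values. By (i), $\Omega$ is independent of $N_{A_l}(Z)$. So each product $\prob\{N_{A_l}(Z)=j\}\prob(\Omega)$ is the same for all error laws. Summing over $j$ shows that $\prob(\Omega)$ is too, and it is positive for normal errors. Hence $A_l$ is exact, and Theorem~\ref{thm:one} applies.

\smallskip
\emph{Necessity of} (iii). Suppose that (iii) fails. Take $I$ and $L$ from Lemma~\ref{lem:facts}(3), and let $m\ge4$ be the number of distinct lines $\lambda_l=0$. Choose $a_l\in A_l$ for each $l\in I$. The circuits supported on these walls are the nonzero points of the $m$ lines; call them \emph{special}. By (i) the $a_l$ are linearly independent, so
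$$\Sigma=\Big\{y:\sum_{l\in I}\lambda_la_l^Ty=0\text{ for all }\lambda\in L\Big\}$$
has codimension two.

Only special circuits vanish on the whole of $\Sigma$. Indeed, such a circuit satisfies $\sum_a\mu_aa=\sum_l\lambda_la_l$ for some $\lambda\in L$, and by (i) we may compare the terms of each direction separately. If $\mu$ has at most one wall of each direction, each of its walls is parallel to some $a_l$, and so equals it. If $\mu$ consists of two walls $a,a'$ of direction $v_l$, then $a-a'$ is a nonzero multiple of $a_l$. This is impossible, because $X^T(a-a')=0$.

We can therefore choose a small ball, centred at a point of $\Sigma$, on which no other circuit vanishes. Parallel walls keep their order on the ball. Hence, among the chambers which occur there, the position and the sign vector determine each other. The special circuits vanish on $m$ hyperplanes through $\Sigma$, and these divide the ball into $2m$ open wedges of generic points.

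Consider a sign vector $\sigma$ which occurs in some wedge. The inequalities of Lemma~\ref{lem:facts}(1) for the circuits which are not special then hold throughout the ball. The conforming special circuits are the extreme rays of the cone
$$L_\sigma=\{\lambda\in L:\lambda_l\sigma_{a_l}\ge0\text{ for all }l\in I\}.$$
This cone is $\{0\}$, a ray, or a sector between two adjacent lines. Accordingly $\sigma$ occurs in $2m$, in $m$, or in $m-1$ wedges.

The last case does arise. Choose a sector of $L$, and a generic $y$ in the ball at which its two bounding circuits are negative. By Lemma~\ref{lem:facts}(1), applied to the walls $a_l$ alone, some chamber has the signs of this sector on those walls.

Now take the label of that chamber. It occurs exactly once in each wedge, so
$$\alpha(m-1)+\beta m=2m$$
for some integers $\alpha\ge1$ and $\beta\ge0$. Then $m$ divides $\alpha$, and so $m(m-1)\le2m$. This contradicts $m\ge4$.
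\end{proof}

\section{Further examples}\label{sec:examples}

\subsection{Identically distributed errors}

Let $x=\one$, and suppose that $A$ is \emph{symmetric}, that is, unchanged by permuting the observations. We now require exactness only for independent, identically distributed symmetric errors. This is the natural setting for the group $B_n$.

\begin{cor}\label{cor:symmetric}
A symmetric set $A$ is exact for such errors if and only if it consists of the means of all subsamples with sizes in a set $K$, where $K$ is one of
$$\{n\},\quad\{1\},\quad\{2\},\quad\{1,2\},\quad\{2,4,\dots,2\lfloor n/2\rfloor\},\quad\{1,2,\dots,n\},$$
or one of the last two with $n$ removed.
\end{cor}

\begin{proof}
The ordered absolute values are complete, so Lemma~\ref{lem:orbit} holds for these errors with $B_n$ in place of $\Gamma$. As $N_A$ is a symmetric function, the two orbit conditions are equivalent. So Theorem~\ref{thm:one} applies. Symmetry makes the coefficients nonnegative and gives $\rho_{ij}=\rho_{ji}=1$, so the estimators are ordinary means.

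If $K\ne\{1\}$ there is a single summand. A symmetric Walsh family either has one member or has single observations as its nonempty blocks. The nontrivial groups of subsamples which are invariant under permutations are the group of order two generated by the whole sample, the even subsamples, and all subsamples.
\end{proof}

So there is nothing between the signed rank test and the randomization test: a symmetric exact net with more than $n(n+1)/2$ cut points has at least $2^{n-1}-2$.

\subsection{Nonlinear estimators}

Theorem~\ref{thm:one} also restricts smooth nonlinear nets. Suppose that the ordered values of estimators $t_1,\dots,t_M$ form an exact net. Assume that $t_j(y+\theta x)=t_j(y)+\theta$, that $t_j(0)=0$, and that the $t_j$ are differentiable at $0$ with distinct gradients $a_j$. Use the errors $\varepsilon Z$ and let $\varepsilon\to0$. Since $t_j(\varepsilon Z)/\varepsilon\to a_j^TZ$, which is almost surely nonzero, the gradients form an exact set with the same coverage probabilities. Hence these estimators give no new generating functions.

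Hartigan's theorem holds for $M$-estimates as well as for means~\cite{H69}. This too has a converse. The second half of its proof is of a kind known from the characterization of quasideviation means~\cite{Pales}.

\begin{prop}
Let $t$ be a statistic, defined for samples of every size, which is continuous, symmetric and strictly increasing in each observation, and satisfies $t(\pm y+\theta\one)=\pm t(y)+\theta$. Suppose that, for every $n$, its values on all nonempty subsamples form an exact net. Then there is an odd, strictly increasing function $\psi$ such that $t(y)$ is the root of $\sum_i\psi(y_i-\theta)=0$.
\end{prop}

\begin{proof}
Define a tournament on almost every $\Gamma$-orbit by letting $z$ beat $g_Sz$ when $t(z_i:i\in S)>0$. By Lemma~\ref{lem:orbit} the multiset of scores is almost always the same. On an open set where $|z_1|\gg\dots\gg|z_n|$ the tournament is the lexicographic order. So the scores are almost always distinct, and the tournament is transitive.

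Apply this to $(w,w')$, $(-w,w')$ and $(-w,-w')$, for two samples $w,w'$. By continuity, $t(w)\ge0$ and $t(w')\ge0$ imply $t(w,w')\ge0$. By strict monotonicity the conclusion is strict if either hypothesis is.

Take the free abelian group on symbols $[z]$, $z>0$, and put $[-z]=-[z]$ and $[0]=0$. Since $t(0)=t(z,-z)=0$, the sign of $t(w)$ depends only on $\sum_i[w_i]$. This sign defines a total preorder on the group, compatible with addition. For $z>0$ and $z'$ near $z$, continuity gives $[z']<2[z]$ and $[z]<2[z']$. By connectedness, each of $[z]$ and $[1]$ is less than a multiple of the other. H\"older's construction
$$\Psi(\gamma)=\sup\{p/m:\ p\in\mathbb Z,\ m\in\mathbb Z_{>0},\ p[1]\le m\gamma\}$$
then gives an order-preserving homomorphism to $\R$, and $\psi(z)=\Psi([z])$ is positive for $z>0$.

If $t(w)>0$, then $t(w,-\varepsilon)>0$ for small $\varepsilon>0$, so $\sum_i\psi(w_i)\ge\psi(\varepsilon)>0$. It follows that $\sum_i\psi(w_i)$ always has the sign of $t(w)$. Taking $w=y-\theta\one$ gives the root, and taking $w=(z',-z)$ with $z'>z$ shows that $\psi$ is strictly increasing.
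\end{proof}

\subsection{Networks and regression}

Suppose that treatments $0,1,\dots,k$ are compared in pairs, with $n_{ij}$ observations on $\theta_i-\theta_j$ and $\theta_0=0$. The directions are roots of type $A_k$, and these are unimodular. For each pair, cut at the observations and their pairwise means. Theorem~\ref{thm:many} gives an exact net of convex cells in $\R^k$, with
$$G(q_1,\dots,q_k)=\prod_{i>j}\ \prod_{e=1}^{n_{ij}}\frac{1+(q_i/q_j)^e}{2},\qquad q_0=1.$$
The labels are vectors of signed rank sums, of the kind used for testing by Mehra~\cite{Mehra}. Each possible value corresponds to exactly one nonempty cell.

By Heller's theorem~\cite{Heller}, a unimodular system in $\R^k$ has at most $k(k+1)/2$ directions. So no exact net has more directions than the complete network. In particular, in the regression $Y_i=\theta_1+\theta_2x_i+Z_i$, the lines on which a residual vanishes carry an exact net if and only if the covariate takes at most three values.

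\section{Two samples: type $A$}\label{sec:two}

Let $x$ be the indicator of the first of two samples, of sizes $n_1\le n_2$. The errors are now independent with a common unknown density, which need not be symmetric. We consider sets $A$, with $a^Tx=1$, which are unchanged by permutations within each sample. A \emph{difference of order $d$} is the mean of $d$ observations from the first sample less the mean of $d$ from the second.

\begin{thm}
Such a set $A$ is exact for these errors if and only if it consists of all differences with orders in $K$, where $K=\{1\}$ or $K=\{1,\dots,n_1\}$, or else $n_1=n_2$ and $K=\{n_1\}$ or $K=\{1,\dots,n_1-1\}$.
\end{thm}

\begin{proof}
The first two cases invert the tests of Mann and Whitney~\cite{MW} and of Pitman~\cite{Pitman}. In the second, $N_A(Z)$ counts the $n_1$-subsets whose sum exceeds that of the first sample. When $n_1=n_2$, complementation reverses the order of these sums. So the difference of order $n_1$ is always the middle cut point, which gives the other two cases.

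Conversely, let $A$ be exact. The order statistics are complete, so Lemma~\ref{lem:orbit} holds with the symmetric group in place of $\Gamma$. Almost every orbit thus meets the cone where all $a^Tz>0$, and every orbit meets the cone where all $a^Tz\ge0$. The orbits of $\pm\one$ give $a^T\one=0$, so the coordinates of $a$ sum to $1$ on the first sample and to $-1$ on the second. The orbit of $e_1$ gives an index $i$ with $a_i\ge0$ for all $a\in A$. By symmetry this holds throughout the sample containing $i$, which must then be the first. In the same way, the orbit of $-e_1$ shows that every $a$ is nonpositive on the second sample.

For an $n_1$-subset $S$, let $A_S$ be the image of $A$ under a permutation taking the first sample to $S$. Fix $a\in A$ and apply Lemma~\ref{lem:wall}(1) to the lists $A_S$. All their vectors have $\ell^1$ norm $2$, so $\delta_S=\pm1$ if $\pm a\in A_S$, and $\delta_S=0$ otherwise. The two signs occur equally often. Let $B$ be the list of vectors $\delta_Sb$ with $\delta_S\ne0$ and $b\in A_S$. Then $F_B$ vanishes on $a^\perp$, and $a_ib_i\ge0$ for all $b\in B$ and all $i$.

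Suppose that $\rho=|a_i|/|a_j|>1$ for some $i,j$ in the support of $a$. Evaluating $F_B$ at $e_i/a_i-e_j/a_j$ gives
\begin{equation}\label{eq:two}
\sum_{b\in B}\sgn(|b_i|-\rho|b_j|)=0.
\end{equation}
The list of pairs $(|b_i|,|b_j|)$ is unchanged by exchanging the two entries. If $a_i$ and $a_j$ have the same sign, this is true within each $A_S$. If not, the exchange turns the contribution of any $S$ with $\delta_S=1$ into that of any $S$ with $\delta_S=-1$. Now
$$\sgn(\alpha-\rho\beta)+\sgn(\beta-\rho\alpha)\le0\qquad(\alpha,\beta\ge0),$$
with strict inequality at $(\alpha,\beta)=(|a_i|,|a_j|)$. This contradicts~\eqref{eq:two}. So the nonzero coordinates of $a$ have equal absolute values, and $a$ is a difference. By symmetry, $A$ consists of all differences with orders in some set $K$.

Rescale the differences to have entries $0,\pm1$. Let $a,b\in A$ have orders $d,d'$ and share $h$ observations, where $1\le h<2d$. By Lemma~\ref{lem:wall}(2), $B$ contains a positive multiple of $\lambda a-b$. This vector is $(\lambda-1)a$ on the shared observations and $\lambda a$ on the rest of the support of $a$. Its signs agree with those of $a$ and its nonzero entries have equal absolute values, so $\lambda=1$. The vector $a-b$ has $2(d+d'-h)$ nonzero entries. Hence
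\begin{equation}\label{eq:orders}
d+d'-h\in K.
\end{equation}

Unless $n_1=n_2$ and $K=\{n_1\}$, some $d\in K$ is less than $n_2$. Taking $d'=d$ and $h=2d-1$ in~\eqref{eq:orders} gives $1\in K$. For any $d\in K$ with $d\ge2$, taking $d'=1$ and $h=2$ then gives $d-1\in K$. So $K=\{1,\dots,d\}$ for some $d$. If $2\le d<n_1$ and $d+2\le n_2$, there is room to take $d'=2$ and $h=1$, which would give $d+1\in K$. Therefore $d=1$, or $d=n_1$, or $d+1=n_1=n_2$.
\end{proof}

\section{Conclusions and further work}

For independent symmetric errors, an exact net with linear walls has only two ingredients: the signs of roots, as in~\cite{FSW}, and the rank within an orbit, as in~\cite{H69}. In several dimensions these can be combined exactly when they use different observations and the directions are unimodular. Other designs call for merged chambers or for curved boundaries, as in the method of sign-perturbed sums~\cite{CCW}.

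Two problems remain open. First, for identically distributed errors we have classified only the symmetric nets. There are others, since by Sparre Andersen's theorem~\cite{SA} the running means form an exact net, with the discrete arcsine law as its probabilities. Second, we have not treated the exceptional reflection groups. Lemma~\ref{lem:wall} applies to any finite group, and it would be interesting to know whether $E_6$, $E_7$ or $E_8$ has a net, invariant under the stabilizer of the model, which comes from neither roots nor orbits.

\end{document}
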